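# Minimax sampling designs for nearest neighbor imputation with multivariate covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor imputation on $d\ge2$ covariates has matching discrepancies of order $n^{-1/d}$ under conventional sampling designs. In this article, we ask how much of this is due to the design. The covariates are known for all $N$ frame units, the mean function is Lipschitz, and the response probabilities are unknown and only bounded below. For any prescribed inclusion probabilities of order $n/N$, we give a design under which the unmodified estimator has root mean squared error $O(n^{-1/2}+N^{-1/d})$. On regular frames, this is the minimax rate over all designs, sequential ones included, and all estimators. On an arbitrary frame, we determine the minimax risk within a factor of order $\log^2 n$. The design samples clusters of about $\log n$ similar units, and we show that such clusters are necessary for root-$n$ estimation. Under simple random, stratified or pivotal sampling from a regular frame, no estimator improves on $n^{-1/d-o(1)}$. If $n=o(N^{2/d})$, the jackknife that treats imputed values as observed gives valid intervals for means, proportions and quantiles under our design.

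## 1 Introduction

Nearest neighbor imputation replaces a missing item by the value of the most similar respondent. Chen and Shao (2000, 2001) developed its theory for one covariate. Abadie and Imbens (2006) showed that with $d$ covariates the matching discrepancy has order $n^{-1/d}$, and Abadie and Imbens (2011) proposed a regression correction. Robins et al. (2009) and Armstrong and Kolesár (2021) showed that, for independent observations, root-$n$ inference requires about $d/2$ derivatives of the mean function when the response probability is not smooth. Yang and Kim (2017) treated general parameters and general designs. They avoid the discrepancy by assuming that the mean function is Lipschitz in a scalar matching variable. Rivers (2007), Yang, Kim and Hwang (2021) and Liu, Li and Wu (2026) studied mass imputation, where the discrepancy is small because a very large donor sample has already been observed.

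These studies take the sample as given. A survey statistician, however, chooses it, often from a register that contains the covariates. The order $n^{-1/d}$ comes from independent sampling, and the conditions of Yang and Kim (2017) on first-order inclusion probabilities do not force it. How accurate can nearest neighbor imputation be when the design is chosen for it, and can any other strategy do better?

In this article, we show that the curse of dimensionality can be moved from the sample size to the population size. Changing only the joint inclusion probabilities, and keeping the weights and the imputation rule, gives the rate $n^{-1/2}+N^{-1/d}$. No scalar matching variable or working model is needed. A matching lower bound holds for all designs and estimators, so on regular frames root-$n$ estimation is possible exactly when $n=O(N^{2/d})$. We also show that every root-$n$ design must put order $\log n$ sampled units into very small balls, which runs against the usual advice to spread a sample. Finally, our design makes ordinary replication variance estimation valid without any adjustment for imputation.

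Several ingredients have precedents. Sorting a frame along a space-filling curve is used to spread samples (Stevens and Olsen, 2004; He and Owen, 2016). Close pairs are sampled in geostatistics to estimate covariances (Diggle and Lophaven, 2006). Replacing a nonrespondent by a similar frame unit is the sequential counterpart of our design (Rubin and Zanutto, 2002; Nishimura, 2015). Minimax strategies under full response are classical (Cheng and Li, 1983). One of our lower bounds uses Chebyshev moment matching, as in Wu and Yang (2019) and Zeng et al. (2024); see Aronow and Lopatto (2026) for minimax theory under rough random designs. To our knowledge, the minimax rate over designs under unknown nonresponse has not been determined before.

## 2 Basic Setup

The frame consists of $N\ge2$ distinct points $x_1,\ldots,x_N\in[0,1]^d$, with $d\ge2$. They are known before sampling and held fixed. Unit $i$ has an outcome $y_i$ and a response indicator $\delta_i$. For a known function $g$, write $g_i=g(y_i)$. The parameter is $\mu_g=N^{-1}\sum_{i=1}^N g_i$, which covers means and proportions. Quantiles are treated in Section 4.

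**Assumption 1 (Missing at random and positivity).** The variables $y_1,\delta_1,\ldots,y_N,\delta_N$ are mutually independent, and $p_i=\mathrm{pr}(\delta_i=1)\ge\epsilon$ for a constant $\epsilon\in(0,1)$.

**Assumption 2 (Lipschitz mean).** The means $\mu_i=E(g_i)$ satisfy $|\mu_i-\mu_j|\le L\|x_i-x_j\|$, and $E(g_i^2)\le\sigma^2$.

Put $e_i=g_i-\mu_i$ and $\bar\mu=N^{-1}\sum_i\mu_i$. A design selects a sample $A$ using the frame and independent random numbers. For $i\in A$ we observe $\delta_i$, and we observe $y_i$ if $\delta_i=1$. Let $\pi_i=\mathrm{pr}(i\in A)$ and $w_i=(N\pi_i)^{-1}$. Nearest neighbor imputation has two steps.

**Step 1.** For $i\in A$, let $i(1)$ be the respondent in $A$ closest to $x_i$, with ties resolved by the smallest label. Thus $i(1)=i$ for a respondent.

**Step 2.** Compute
$$\hat\mu_{g,\mathrm{NNI}}=\sum_{i\in A}w_i\,g_{i(1)}.\tag{1}$$

If no donor exists, the donor's $g$, $\mu$ and $e$ are all taken to be zero.

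A *strategy* consists of a selection rule and an estimator $\hat\mu$, both possibly randomized. The rule may be sequential, choosing each unit after seeing the data on earlier ones. Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2 with $g(y)=y$ and $L=\sigma=1$. The risk of a strategy is
$$R=\sup_{\mathcal P}\|\hat\mu-\mu_g\|_2,$$
where $\|\cdot\|_2$ is the root mean square over both model and design. Let $R_n^*$ be the infimum of $R$ over strategies with $E|A|\le n$ throughout $\mathcal P$.

The letters $c$ and $C$ denote positive constants that depend only on $d$, $\epsilon$ and the constants $C_0,C_1,C_2$ below.

## 3 Main result

The first-order inclusion probabilities may be prescribed in advance, subject to the condition used by Yang and Kim (2017).

**Assumption 3.** $\sum_i\pi_i=n$, $\pi_i\le1$, and $0<C_1\le\pi_iN/n\le C_2$ for all $i$.

The Hilbert curve is a map $\mathcal H$ from $[0,1]$ onto $[0,1]^d$ satisfying
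$$\|\mathcal H(t)-\mathcal H(t')\|\le2(d+3)^{1/2}|t-t'|^{1/d};\tag{2}$$
see He and Owen (2016). For an integer $1\le b\le n/2$, we define the *run design* as follows.

**Step 1.** Choose $t_i$ with $\mathcal H(t_i)=x_i$, and relabel the units so that $t_1<\cdots<t_N$.

**Step 2.** Let $M=\lfloor2/\max_i\pi_i\rfloor$ and $H=\lfloor N/(Mb)\rfloor$. Cut the list into $HM$ runs of consecutive units, with sizes differing by at most one. Group these into $H$ strata of $M$ consecutive runs.

**Step 3.** Independently in each stratum, select two runs by simple random sampling. Retain each unit $i$ of a selected run independently with probability $q_i=M\pi_i/2$.

Unit $i$ is included with probability exactly $\pi_i$, so $E|A|=n$. The curve is used only to draw the sample. Donors are still found by Euclidean distance in the whole sample.

Let $W_j=\sum_{i\in A}w_iI\{i(1)=j\}$. Then
$$\hat\mu_{g,\mathrm{NNI}}-\mu_g=D_N+Q_N+B_N,\tag{3}$$
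where
$$D_N=\sum_{i\in A}w_i\mu_i-\bar\mu,\qquad Q_N=\sum_{j=1}^N(W_j-N^{-1})e_j,\qquad B_N=\sum_{i\in A}w_i(\mu_{i(1)}-\mu_i).$$
The runs control $B_N$, because a nonrespondent usually has a responding neighbor a few places away in the population list. The strata control the design effect that the runs would otherwise cause in $D_N$. All proofs are in the Appendix.

**Theorem 1.** *Let $\eta=\epsilon C_1/(2C_2)$. Under Assumptions 1–3, for every frame, the run design gives*
$$\|\hat\mu_{g,\mathrm{NNI}}-\mu_g\|_2\le C\{\sigma n^{-1/2}+LN^{-1/d}+L(b/n)^{1/2+1/d}+\sigma(1-\eta)^{b/2}\}.\tag{4}$$
*If $\eta^{-1}\log n\le b\le n^{2/(d+2)}$, the right side is at most $C(\sigma+L)(n^{-1/2}+N^{-1/d})$.*

For large $n$, the choice $b=\lceil\log^2n\rceil$ works without knowledge of $\epsilon$.

We next bound the minimax risk on an arbitrary frame. Let $\rho_k(i)$ be the distance from $x_i$ to its $k$th nearest other frame unit, truncated at $1$. Put
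$$\bar\rho_k=\frac1N\sum_{i=1}^N\rho_k(i),\qquad\theta=\frac{1-\epsilon}{1+\epsilon}.$$

**Theorem 2.** *For every frame and $2\le n\le N$,*
$$c\Big\{n^{-1/2}+\max_{1\le k<N}\frac{\theta^k\bar\rho_k}{k}\Big\}\le R_n^*\le C\Big\{n^{-1/2}+\sum_{k=1}^{N-1}\theta^k\bar\rho_k\Big\}.\tag{5}$$
*The upper bound is attained without sequential selection. The two sides differ by a factor of at most $C\log^2n$.*

Apart from $n^{-1/2}$, the bounds do not involve $n$. The price of nonresponse is set by the spacing of the population, even though only a small part of it is sampled. The two sides have the same order whenever $\bar\rho_k/\bar\rho_1$ grows at most polynomially in $k$. This holds under the following condition, and we call such frames regular.

**Assumption 4 (Regular frame).** For all $r>0$,
$$N^{-1}\#\{(i,j):i\ne j,\ \|x_i-x_j\|\le r\}\le C_0Nr^d+1/4.$$

Lattices are regular. So, with probability tending to one, are independent draws from any bounded density; see Section A6.

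**Corollary 1.** *Under Assumption 4, $R_n^*\asymp n^{-1/2}+N^{-1/d}$. Hence nearest neighbor imputation under the run design, with $b$ as in Theorem 1, is minimax up to a constant. Root-$n$ estimation is possible if and only if $n=O(N^{2/d})$.*

We now show that clustering cannot be avoided. For a set $U$ of frame units, let
$$n_U(r)=\max_{i\in U}\#\{j\in A:\|x_j-x_i\|\le r\},\qquad\tau=\frac{1-\epsilon^{1/2}}{1+\epsilon^{1/2}}.$$

**Theorem 3.** *For every frame, every nonsequential design, every estimator, every nonempty $U$, $0<r\le1$ and integer $k\ge1$,*
$$R\ge c\,\frac{|U|}{N}\,r\,\tau^k\,[\mathrm{pr}\{n_U(r)\le k\}]^{1/2}.\tag{6}$$

**Corollary 2.** *Consider nonsequential strategies as $n\to\infty$.*

*(i) Suppose $R=O(n^{-1/2})$ and $|U|/N$ is bounded away from zero. If $0<\gamma<1/2$ and $0<a<(1/2-\gamma)/\log(1/\tau)$, then $\mathrm{pr}\{n_U(n^{-\gamma})>a\log n\}\to1$.*

*(ii) Suppose Assumption 4 holds and*
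$$\mathrm{pr}(S\subset A)\le(C_2n/N)^{|S|}\quad\text{for every set }S.\tag{7}$$
*Then, for large $n$, every estimator has $R\ge n^{-1/d}\exp\{-C(\log n)^{1/2}\}$, however large $N$ is.*

**Remark 1 (Well-spread samples).** For $d\ge3$, take $1/d<\gamma<1/2$ in part (i). An evenly spread sample would leave almost every ball of radius $n^{-\gamma}$ empty, yet a root-$n$ design must put order $\log n$ units in some of them. Under Assumption 3, condition (7) holds for simple random, stratified simple random and Poisson sampling. It also holds for pivotal sampling, including the local method of Grafström, Lundström and Schelin (2012), because the product of the working inclusion probabilities over $S$ is a supermartingale.

## 4 Replication variance estimation

Under simple random sampling, the jackknife underestimates the variance if imputed values are treated as observed, and overestimates it if each replicate is reimputed (Chen and Shao, 2001). Yang and Kim (2017) therefore replicate linear terms that involve a kernel estimate of the mean function. It is a familiar fact that no adjustment is needed when imputation is carried out separately within each cluster. Under the run design, unrestricted imputation has this property asymptotically.

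**Step 1.** Impute once. For each selected run $c$, compute $\hat t_c=\sum_{i\in A\cap c}w_ig_{i(1)}$.

**Step 2.** With $h1$ and $h2$ denoting the two runs selected in stratum $h$, compute
$$\hat V_g=\sum_{h=1}^H(\hat t_{h1}-\hat t_{h2})^2.\tag{8}$$

This is the usual delete-one-cluster jackknife applied to the completed file. We consider sequences with
$$n\to\infty,\qquad n=o(N^{2/d}),\qquad b\ge2\eta^{-1}\log n,\qquad b=o(n^{2/(d+2)}).\tag{9}$$
The model and $g$ may change along the sequence, but the constants in the assumptions do not.

**Theorem 4.** *Use the run design, and let Assumptions 1–4 and (9) hold. Suppose that $\max_iE(g_i^4)$ is bounded and $N^{-1}\sum_i\mathrm{var}(g_i)$ is bounded away from zero. Then there are numbers $V_N\asymp n^{-1}$ such that*
$$V_N^{-1/2}(\hat\mu_{g,\mathrm{NNI}}-\mu_g)\to\mathcal N(0,1)\ \text{in distribution},\qquad\hat V_g/V_N\to1\ \text{in probability}.$$

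For $d=2$, the condition on $n$ asks only for a negligible sampling fraction. For larger $d$, Corollary 1 shows that it is nearly necessary.

We now turn to quantiles. Fix $\alpha\in(0,1)$, and let $\xi_N$ be the $\alpha$th quantile of $y_1,\ldots,y_N$. Define
$$\hat F(t)=\frac{\sum_{i\in A}w_iI(y_{i(1)}\le t)}{\sum_{i\in A}w_i},\qquad\hat F^{-1}(u)=\inf\{t:\hat F(t)\ge u\},\qquad\hat\xi=\hat F^{-1}(\alpha).$$
Let $\hat V(t)$ be (8) computed with $g(y)=I(y\le t)-\alpha$. Write $F_i$ for the distribution function of $y_i$, and let $\xi^0$ solve $N^{-1}\sum_iF_i(\xi^0)=\alpha$.

**Assumption 5.** (i) $|F_i(t)-F_j(t)|\le L\|x_i-x_j\|$ for all $t$; (ii) the $F_i$ have uniformly bounded and uniformly equicontinuous densities $f_i$; (iii) $\bar f=N^{-1}\sum_if_i(\xi^0)$ and $N^{-1}\sum_iF_i(\xi^0)\{1-F_i(\xi^0)\}$ are bounded away from zero.

**Theorem 5.** *Use the run design, and let Assumptions 1 and 3–5 and (9) hold. Then*
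$$\hat\xi-\xi_N=-\{\hat F(\xi^0)-\alpha\}/\bar f+o_p(n^{-1/2}),$$
*and $\bar f\,\hat V(\hat\xi)^{-1/2}(\hat\xi-\xi_N)\to\mathcal N(0,1)$ in distribution. For $z>0$, the Woodruff (1952) interval with endpoints $\hat F^{-1}\{\alpha\pm z\hat V(\hat\xi)^{1/2}\}$ covers $\xi_N$ with probability tending to $2\Phi(z)-1$.*

The interval requires neither a density estimate nor a regression estimate.

## 5 Discussion

The gain requires covariates that are available on the frame, and responses that are independent even among similar units. The lower bounds are worst-case statements for a given frame, and smoother response probabilities may permit faster rates. Our constants depend on $d$ and have not been optimized, and we have not studied finite-sample performance by simulation. Whether the logarithmic gap in (5) can be closed for every irregular frame remains open.

## Appendix

### A1 Proof for Theorem 1

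The definitions give
$$N/(C_2n)\le M\le2N/n,\qquad1\le H\le C_2n/b,\qquad C_1/(2C_2)\le q_i\le1.$$
Each run has between $b$ and $2b$ units. Hence $|A|\le Cn$, $c/n\le w_i\le C/n$ and $\sum_{i\in A}w_i\le C$.

Draw the retention indicators $J_i\sim\mathrm{Bernoulli}(q_i)$ for all frame units, whether or not their run is selected. Call $i$ *active* if $J_i\delta_i=1$. Units are active independently, each with probability at least $\eta$. If $J_i=1$, let $i[1]$ be the active unit of its own run closest to $x_i$, with the same conventions as for $i(1)$.

*Donor counts.* We use the cone argument of Stone (1977). Partition $\mathbb R^d\setminus\{x_j\}$ into at most $C$ cones with apex $x_j$, within each of which all angles are less than $\pi/3$. If $x_l$ and $x_i$ lie in one cone, the law of cosines gives
$$\|x_l-x_j\|\le\|x_i-x_j\|\ \Longrightarrow\ \|x_i-x_l\|<\|x_i-x_j\|.\tag{A1}$$

Order the sampled units in a cone by distance from $x_j$. By (A1), such a unit can have donor $j$ only if it and all its predecessors are nonrespondents. Given $A$, the number of these units is at least $k$ with probability at most $(1-\epsilon)^k$. The same argument applies to the retained units of one run. Therefore the counts
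$$K_j=\#\{i\in A:i(1)=j\},\qquad\tilde K_j=\#\{i:J_i=1,\ i[1]=j\}$$
satisfy
$$E(K_j^4\mid A)\le CI(j\in A),\qquad E(\tilde K_j^4\mid J_1,\ldots,J_N)\le C.\tag{A2}$$
The $e_j$ are independent of the sample and the responses. Hence
$$E(Q_N^2)\le\sigma^2\sum_jE(W_j-N^{-1})^2\le C\sigma^2/n.$$

*Matching discrepancy.* Let $\kappa_i$ be the least $|j-i|$ over active units $j$ in the run of $i$, with $\kappa_i=\infty$ if there are none. For $1\le k\le b$, the run contains at least $k$ units with $|j-i|<k$. Thus
$$\mathrm{pr}(\kappa_i\ge k\mid i\in A)\le(1-\eta)^k.$$

Put $u_{ik}=t_{\min(i+k,N)}-t_{\max(i-k,1)}$. Each gap $t_{j+1}-t_j$ is counted at most $2k$ times, so $\sum_iu_{ik}\le2k$. Let $r_i=\|x_{i[1]}-x_i\|$ if $\kappa_i<b$, and $r_i=0$ otherwise. By (2), $r_i\le Cu_{ik}^{1/d}$ when $\kappa_i=k<b$. Since $2/d\le1$, Jensen's inequality gives
$$\frac1N\sum_iE(r_i^2\mid i\in A)\le C\sum_{k\ge1}(1-\eta)^k(2k/N)^{2/d}\le CN^{-2/d}.\tag{A3}$$

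For $i\in A$, the donor $i(1)$ is at least as close as $i[1]$. Hence $|\mu_{i(1)}-\mu_i|\le Lr_i+2\sigma I(\kappa_i\ge b)$. The Cauchy–Schwarz inequality and $\sum_{i\in A}w_i\le C$ yield
$$E\Big(\sum_{i\in A}w_i|\mu_{i(1)}-\mu_i|\Big)^2\le\frac CN\sum_iE\{(\mu_{i(1)}-\mu_i)^2\mid i\in A\}\le C\{L^2N^{-2/d}+\sigma^2(1-\eta)^b\}.\tag{A4}$$

*Design term.* For a run $c$, put $\beta_c=\sum_{i\in c}q_iw_i\mu_i=M(2N)^{-1}\sum_{i\in c}\mu_i$. Then $D_N=D_1+D_2$, where
$$D_1=\sum_h(\beta_{h1}+\beta_{h2})-\bar\mu,\qquad D_2=\sum_{c\text{ selected}}\ \sum_{i\in c}(J_i-q_i)w_i\mu_i.$$
Given the selected runs, $D_2$ is a sum of at most $Cn$ independent centered terms, each bounded by $C\sigma/n$. So $E(D_2^2)\le C\sigma^2/n$.

Let $\ell_h$ be the range of the $t_i$ in stratum $h$, so that $\sum_h\ell_h\le1$. Let $\omega_h$ be the range of the $\beta_c$ in that stratum. Pairing off the units of two runs leaves at most one unit over. By (2), therefore, $\omega_h\le n^{-1}(\sigma+CbL\ell_h^{1/d})$. Jensen's inequality gives $\sum_h\ell_h^{2/d}\le H^{1-2/d}$. Since $D_1$ has mean zero and the strata are independent,
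$$E(D_1^2)\le4\sum_h\omega_h^2\le C\{\sigma^2(nb)^{-1}+L^2(b/n)^{1+2/d}\}.\tag{A5}$$
Inserting these bounds in (3) proves (4). The last assertion follows by substitution. ∎

### A2 Proof for Theorem 2

For a strategy, let $R'=\sup_{\mathcal P}\|\hat\mu-\bar\mu\|_2$. Clearly $R'\le R+N^{-1/2}$. Suppose that all $p_i=\epsilon$ and the $y_i$ are fair signs. Even given the data of a census, $\mu_g$ has conditional variance $N^{-2}\sum_i(1-\delta_i)$. Hence $R^2\ge(1-\epsilon)/N$, and
$$R\ge cR'.\tag{A6}$$

The lower bounds rest on the following lemma. Let $\mathcal O$ be a finite family of disjoint open subsets of $\mathbb R^d$, each of diameter at most one. Put $\phi_i=\mathrm{dist}(x_i,O^c)$ if $x_i\in O\in\mathcal O$, and $\phi_i=0$ otherwise. Identify each $O$ with the frame units in it.

For each $O$, let $\nu_O$ be a finitely supported signed measure of total mass one on $[\epsilon,1]^O$, with total variation $\|\nu_O\|$. Say that $\nu_O$ *hides* $S\subset O$ if
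$$\int\prod_{i\in S}p_i^{\delta_i}(1-p_i)^{1-\delta_i}\,\mathrm d\nu_O(p)=0\quad\text{for every nonzero }\delta\in\{0,1\}^S.$$

**Lemma A1.** *Suppose $\|\nu_O\|\le\Gamma$ for all $O$. For a nonsequential design, let $\mathcal E$ be the event that $\nu_O$ hides $A\cap O$ for every $O$. Then every estimator has*
$$R'\ge\mathrm{pr}(\mathcal E)^{1/2}\,\Gamma^{-1}N^{-1}\sum_i\phi_i.$$

*Proof.* Define two priors $\Pi_\pm$. Independently for each $O$, draw the vector $p_O$ from $|\nu_O|/\|\nu_O\|$. Put $s_O=\pm\,\mathrm{sign}\,\nu_O(\{p_O\})$ and $\mu_i=s_O\phi_i$ for $i\in O$. Outside these sets, put $p_i=1$ and $\mu_i=0$. Let $y_i\in\{-1,1\}$ have mean $\mu_i$.

A segment joining two different sets of $\mathcal O$ contains a point outside both. So the means are $1$-Lipschitz for all choices of signs, and both priors are supported on $\mathcal P$. Also $E_\pm(s_O)=\pm\|\nu_O\|^{-1}$.

Consider any value of the data on a hidden set $S\subset O$. Its probability under $\Pi_+$ minus its probability under $\Pi_-$ is
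$$\frac{\Lambda_+-\Lambda_-}{\|\nu_O\|}\int\prod_{i\in S}p_i^{\delta_i}(1-p_i)^{1-\delta_i}\,\mathrm d\nu_O(p),\qquad\Lambda_\pm=\prod_{i\in S:\delta_i=1}\frac{1\pm\phi_iy_i}2.$$
If some unit responds, the integral vanishes. If none does, $\Lambda_+=\Lambda_-=1$.

By independence across the sets $O$, the data have the same law under both priors on $\mathcal E$. Thus $E_+(\hat\mu I_{\mathcal E})=E_-(\hat\mu I_{\mathcal E})$. The event $\mathcal E$ is independent of the draw from the prior, so
$$2\,\mathrm{pr}(\mathcal E)E_+(\bar\mu)=E_-\{(\hat\mu-\bar\mu)I_{\mathcal E}\}-E_+\{(\hat\mu-\bar\mu)I_{\mathcal E}\}\le2R'\,\mathrm{pr}(\mathcal E)^{1/2}.$$
Finally, $E_+(\bar\mu)\ge\Gamma^{-1}N^{-1}\sum_i\phi_i$. ∎

*Lower bound.* Fix $k$, and go through the units in decreasing order of $\rho_k$. Make a unit a center unless it lies at distance less than $\rho_k(j)$ from an earlier center $j$. Each center $j$ accounts for at most $k$ units, itself included, and none of them has a larger $\rho_k$. Hence $\sum_{\text{centers}}\rho_k(j)\ge N\bar\rho_k/k$.

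Let $\mathcal O$ consist of the open balls of radius $\rho_k(j)/2$ about the centers. They are disjoint, each contains at most $k$ units, and $N^{-1}\sum_i\phi_i\ge\bar\rho_k/(2k)$.

Consider the signed measure with mass $1/(1-\epsilon)$ at $\epsilon$ and mass $-\epsilon/(1-\epsilon)$ at $1$. It has total mass one, first moment zero and total variation $\theta^{-1}$. Its product over the units of $O$ therefore hides $O$, with total variation at most $\theta^{-k}$. Every strategy, sequential or not, can be simulated from a census. Applying Lemma A1 to a census gives $R'\ge\theta^k\bar\rho_k/(2k)$.

Next let all $p_i=1$, and let the $y_i$ be signs with common mean $t$ or $-t$, where $t=n^{-1/2}/4$. Each selected unit contributes Kullback–Leibler divergence $t\log\{(1+t)/(1-t)\}\le3t^2$. By the chain rule and $E|A|\le n$, the divergence between the two laws of the data is at most $3/16$, also for sequential selection. Their total variation distance is then below $1/2$ by Pinsker's inequality, and Le Cam's two-point bound gives $R'\ge t/2$. With (A6), this proves the lower bound in (5).

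*Upper bound.* We combine signed donor weights with random truncation of a series, as in Rhee and Glynn (2015). Put $a=1+\theta$ and $\lambda=\{1-\epsilon(1-\theta^2)\}^{1/2}<1$. Then
$$|1-ap_i|\le\theta,\qquad E(1-a\delta_i)^2\le\lambda^2.$$
List the frame as $i_0=i,i_1,\ldots,i_{N-1}$ by increasing distance from $x_i$. Define
$$Z_{ik}=a\,\delta_{i_k}y_{i_k}\prod_{l<k}(1-a\delta_{i_l}),\qquad\bar Z=\frac1N\sum_{i=1}^N\sum_{k=0}^{N-1}Z_{ik},$$
so that $\|Z_{ik}\|_2\le a\lambda^k$.

Draw $i$ uniformly from the frame, and independently draw $G$ with $\mathrm{pr}(G\ge k)=\lambda^k$ for $k\ge0$. Select the units $i_k$ with $k\le G$, and compute $Z=\sum_k\lambda^{-k}I(G\ge k)Z_{ik}$. Given the population values, $Z$ has mean $\bar Z$. Moreover $\|Z\|_2\le a\sum_k\lambda^{k/2}\le C$.

Let $\hat\mu$ be the average of $\lfloor(1-\lambda)n\rfloor$ independent repetitions. Then $E|A|\le n$ and $\|\hat\mu-\bar Z\|_2\le Cn^{-1/2}$. If the number of repetitions is zero, $n$ is bounded and $\hat\mu=0$ already satisfies (5).

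By (A1), each unit belongs to at most $C(k+1)$ of the sets $\{i_0,\ldots,i_k\}$. Thus $Z_{ik}$ is independent of $Z_{jk}$ for all but at most $C(k+1)^2$ values of $j$. It follows that
$$\mathrm{var}(\bar Z)^{1/2}\le CN^{-1/2}\sum_k(k+1)\lambda^k\le CN^{-1/2}.$$

Finally, $E(Z_{ik})=c_{ik}\mu_{i_k}$, where $c_{ik}=ap_{i_k}\prod_{l<k}(1-ap_{i_l})$. We have $|c_{ik}|\le a\theta^k$, and the sum over $k$ telescopes to $1-\prod_{j=1}^N(1-ap_j)$. Since $|\mu_{i_k}-\mu_i|\le2\rho_k(i)$,
$$|E(\bar Z)-\bar\mu|\le2a\sum_{k\ge1}\theta^k\bar\rho_k+\theta^N.$$
Together with $\|\mu_g-\bar\mu\|_2\le N^{-1/2}$, this proves the upper bound.

For $K=\lceil\log n/\log(1/\theta)\rceil$, the terms of the sum in (5) with $k>K$ total at most $C/n$. The other terms total at most $K^2\max_k\theta^k\bar\rho_k/k$. This proves the last assertion. ∎

### A3 Proof for Theorem 3 and Corollaries 1 and 2

*Theorem 3.* Take a grid of open cubes of side $h=rd^{-1/2}$. Under a uniform random shift of the grid, the expected distance from a fixed point to the cube boundaries is $h/(2d+2)$. Choose a shift for which these distances, summed over $U$, total at least $|U|h/(2d+2)$. Let $\mathcal O$ consist of the cubes that contain a unit of $U$. If $n_U(r)\le k$, each of them contains at most $k$ sampled units.

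Let $T_k$ be the Chebyshev polynomial, and put $P(v)=T_k\{(1+\epsilon-2v)/(1-\epsilon)\}$. There are points $\epsilon=v_0<\cdots<v_k=1$ with $P(v_j)=(-1)^j$. Let $\nu$ put mass $\prod_{l\ne j}v_l/(v_l-v_j)$ at $v_j$. By Lagrange interpolation, $\int f\,\mathrm d\nu=f(0)$ for every polynomial $f$ of degree at most $k$. The mass at $v_j$ has sign $(-1)^j$, so
$$\|\nu\|=\int P\,\mathrm d\nu=T_k\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\le\tau^{-k},$$
where we used $T_k(x)\le\{x+(x^2-1)^{1/2}\}^k$ for $x\ge1$.

Let $\nu_O$ be the image of $\nu$ under $v\mapsto(v,\ldots,v)$. It hides every set of at most $k$ units. Lemma A1 and (A6) give (6). ∎

*Corollary 1.* Choose $r$ with $C_0Nr^d=1/4$. By Assumption 4, at least half of the units have no other unit within distance $r$. Thus $\bar\rho_1\ge cN^{-1/d}$. For every frame, (2) gives
$$\bar\rho_k\le CN^{-1}\sum_iu_{ik}^{1/d}\le C(k/N)^{1/d}.$$
Now apply Theorems 1 and 2. ∎

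*Corollary 2.* For (i), take $r=n^{-\gamma}$ and $k=\lfloor a\log n\rfloor$. Then $n^{1/2}r\tau^k\to\infty$, so (6) forces $\mathrm{pr}\{n_U(r)\le k\}\to0$.

For (ii), define $r$ by $nr^d=\exp\{-2(\log n)^{1/2}\}$, and let $k=\lceil(\log n)^{1/2}\rceil$. If $Nr^d<1$, Corollary 1 applied to a census gives $R\ge cN^{-1/d}\ge cr$, which suffices.

Otherwise, let $U$ consist of the units with at most $2C_0N(2r)^d+1/2$ other units within distance $2r$. Markov's inequality gives $|U|\ge N/2$. A maximal $r$-separated subset of $U$ has at most $Cr^{-d}$ points. The balls of radius $2r$ about these points each contain at most $CNr^d$ units, and every ball of radius $r$ centered in $U$ lies in one of them. By (7) and a union bound over sets of $k+1$ units,
$$\mathrm{pr}\{n_U(r)>k\}\le Cr^{-d}(Cnr^d)^{k+1}\le C^{k+2}n^{-1}\to0.$$
Hence (6) gives $R\ge cr\tau^k$ for large $n$, which is the claim. ∎

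### A4 Proof for Theorem 4

Here constants may also depend on $L$ and the moment bounds. By (9), $n/N\to0$, $M\to\infty$ and $b\to\infty$. The right sides of (A4) and (A5) are $o(n^{-1})$.

*Donors rarely come from another run.* Let $A^*=\{i\in A:i(1)\ne i[1]\}$, and fix $v>0$. If $i\in A^*$, at least one of the following holds:

- $\kappa_i\ge b$;
- $r_i>vN^{-1/d}$;
- another selected run has a unit within distance $vN^{-1/d}$ of $x_i$.

Given $i\in A$, any other specified run is selected with probability at most $2/M$. By (A3) and Assumption 4,
$$n^{-1}E|A^*|\le C\{(1-\eta)^b+v^{-2}+M^{-1}(v^d+1)\}.$$
Letting $n\to\infty$ and then $v\to\infty$ shows that $E|A^*|=o(n)$.

*Linearization.* For every run, define
$$\psi_c=\sum_{i\in c:J_i=1}w_i(\mu_i+e_{i[1]}),\qquad X_c=\psi_c-\beta_c.$$
The $X_c$ are centered, mutually independent, and independent of the selection of runs. For a selected run, $\hat t_c-\psi_c=B_c+Q_c$, where
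$$B_c=\sum_{i\in A\cap c}w_i(\mu_{i(1)}-\mu_i),\qquad Q_c=\sum_{i\in A^*\cap c}w_i(e_{i(1)}-e_{i[1]}).$$
By (A4), $\sum_c|B_c|=o_p(n^{-1/2})$.

Let $K_j^*$ count the $i\in A^*$ with $j\in\{i(1),i[1]\}$. Then $K_j^*\le(K_j+\tilde K_j)I(j\in A)$ and $\sum_jK_j^*\le2|A^*|$. Conditioning on the sample and the responses shows that both $E(\sum_cQ_c)^2$ and $E(\sum_cQ_c^2)$ are at most
$$\frac C{n^2}E\sum_j(K_j^*)^2\le\frac C{n^2}\Big\{E\sum_jK_j^*\Big\}^{1/2}\Big\{E\sum_j(K_j^*)^3\Big\}^{1/2}=o(n^{-1}),$$
where we used (A2). Summing over the selected runs, we therefore have
$$\sum_c(\hat t_c-\psi_c)=o_p(n^{-1/2}),\qquad\sum_c(\hat t_c-\psi_c)^2=o_p(n^{-1}).\tag{A7}$$
With (A5) and $\mu_g-\bar\mu=O_p(N^{-1/2})$, this gives
$$\hat\mu_{g,\mathrm{NNI}}-\mu_g=\sum_h(X_{h1}+X_{h2})+o_p(n^{-1/2}).$$

*Normality.* Define
$$V_N=\sum_hE(X_{h1}+X_{h2})^2=\frac2M\sum_{\text{all }c}E(X_c^2).$$
We can write
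$$X_c=\sum_{i\in c}(J_i-q_i)w_i\mu_i+\sum_{j\in c}\tilde W_je_j,$$
where the $\tilde W_j$ depend only on the retention and response indicators. They satisfy $0\le\tilde W_j\le C\tilde K_j/n$, and $\tilde W_j\ge w_j$ for active $j$. Consequently $E(X_c^2)\ge\eta\sum_{j\in c}w_j^2\,\mathrm{var}(g_j)$, and $V_N\ge c/n$.

The fourth moment bound for sums of independent centered variables, applied conditionally for the second sum, gives
$$E(X_c^4)\le C\frac{b^2}{n^4}+CE\Big(\sum_{j\in c}\tilde W_j^2\Big)^2\le C\frac{b^2}{n^4}$$
by (A2). Hence $V_N\le C/n$, and
$$\sum_hE(X_{h1}\pm X_{h2})^4\le Cb/n^3=o(V_N^2).\tag{A8}$$
The strata are independent, so Lyapunov's theorem gives the normal limit.

*Variance estimation.* Given the selected runs, $X_{h1}$ and $X_{h2}$ are independent and centered. Thus $\sum_h(X_{h1}-X_{h2})^2$ has mean $V_N$, and its variance is $o(V_N^2)$ by (A8). Also $\sum_h(\beta_{h1}-\beta_{h2})^2\le\sum_h\omega_h^2=o(n^{-1})$. The triangle inequality in $\mathbb R^H$ and (A7) yield $\hat V_g^{1/2}=V_N^{1/2}+o_p(n^{-1/2})$. ∎

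### A5 Proof for Theorem 5

We use the monotonicity argument of Ghosh (1971). Let $\hat S(t)$ be (1) with $g(y)=I(y\le t)-\alpha$. With probability tending to one there is a respondent, and then $\hat S(t)=\hat w\{\hat F(t)-\alpha\}$, where $\hat w=\sum_{i\in A}w_i$. The bound on $D_N$ with $\mu_i\equiv1$ gives $\hat w\to1$ in probability.

At $t=\xi^0$, the population mean of $g$ is $O_p(N^{-1/2})$. Theorem 4 therefore gives
$$\hat S(\xi^0)=O_p(n^{-1/2}),\qquad\hat V(\xi^0)^{-1/2}\hat S(\xi^0)\to\mathcal N(0,1).$$

For fixed $u$, apply (4) to $g(y)=I(y\le\xi^0+un^{-1/2})-I(y\le\xi^0)$. Its Lipschitz constant is at most $2L$, and we may take $\sigma^2=O(n^{-1/2})$. By (9), the bound is $o(n^{-1/2})$. The population mean of this $g$ is $un^{-1/2}\bar f+o_p(n^{-1/2})$. Hence
$$n^{1/2}\{\hat S(\xi^0+un^{-1/2})-\hat S(\xi^0)\}=u\bar f+o_p(1).$$
By monotonicity, this holds uniformly for $u$ in bounded sets. Inverting, for any random level $\alpha'=\alpha+O_p(n^{-1/2})$,
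$$\hat F^{-1}(\alpha')=\xi^0+\{\alpha'-\alpha-\hat S(\xi^0)\}/\bar f+o_p(n^{-1/2}).\tag{A9}$$
Chebyshev's inequality for the population distribution function at $\xi^0\pm uN^{-1/2}$ gives $\xi_N-\xi^0=O_p(N^{-1/2})$. Taking $\alpha'=\alpha$ in (A9) proves the stated representation.

It remains to replace $\hat V(\xi^0)$ by $\hat V(\hat\xi)$. Let $\Delta_c$ be the imputed total of run $c$ for $g(y)=I(|y-\xi^0|\le un^{-1/2})$. On the event $|\hat\xi-\xi^0|\le un^{-1/2}$,
$$\{\hat V(\hat\xi)^{1/2}-\hat V(\xi^0)^{1/2}\}^2\le2\sum_c\Delta_c^2\le\frac{Cb}n\sum_c\Delta_c.$$
The densities are bounded and the choice of donors does not depend on the outcomes, so $\sum_c\Delta_c=O_p(n^{-1/2})$. Since $b=o(n^{1/2})$, the right side is $o_p(n^{-1})$. The event has arbitrarily high probability for large $u$. Therefore $\hat V(\hat\xi)/\hat V(\xi^0)\to1$ in probability, which gives the normal limit.

By (A9), the Woodruff endpoints equal $\hat\xi\pm z\hat V(\hat\xi)^{1/2}/\bar f+o_p(n^{-1/2})$. The coverage statement follows. ∎

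### A6 Assumption 4 for random frames

Let the $x_i$ be independent with a bounded density, and let $P_r$ count the ordered pairs within distance $r$. For a constant $C'\ge1$ depending on $d$ and the density bound,
$$E(P_r)\le C'N^2r^d,\qquad\mathrm{var}(P_r)\le C'(N^2r^d+N^3r^{2d}).$$
Consider the $O(\log N)$ radii $r\le2$ with $Nr^d=2^l/(8C')$, $l\ge0$. By Chebyshev's inequality, $P_r\le2C'N^2r^d$ at all of them, except with probability $O(N^{-1}\log N)$. Monotonicity in $r$ then gives Assumption 4 with $C_0=4C'$ for $r\le1$. For $r>1$ the inequality is trivial.
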